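# Regression with Interval Targets from an Unknown Annotator

Claude

*Autonomous unpublished manuscript*

## Abstract

In *regression with interval targets* (RIT), each training instance carries an interval in place of its real-valued label. Existing consistency guarantees need noiseless labels, or an annotation mechanism that is known or ignorable. This paper learns from noisy labels and an unknown, non-ignorable annotator, without any exact label. First, for a nonparametric class of annotators, we characterize the data distributions whose Bayes predictor is identifiable, and we give a consistent method for all of them. Second, we study a system that proposes random intervals and records the accepted ones. The proposal density is unknown and need not be smooth, and the annotator accepts wrong intervals at an unknown rate. Here local dependence between instance and label suffices for identification. Third, for this system we give a method whose error bound is the fully supervised one plus $O(1/(n\rho^2))$, where $\rho$ measures that dependence. Finally, we prove that the extra term is optimal.

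## 1 Introduction

An annotator often cannot state a real-valued label but can say that it lies in a range. The age of a person in a photograph is a standard example. Cheng et al. (2023) formalized this problem as RIT. They modeled the interval as uniform among all short intervals containing the label. They also proved that their *limiting method*, which penalizes predictions outside the interval, is consistent when the label is a deterministic function of the instance.

Three obstacles remain. Labels are noisy, since a photograph does not determine an age. The law of the intervals is unknown. Some intervals miss the label, a case that Cheng et al. left as future work. The existing methods do not overcome these obstacles. Regression on the midpoint is biased unless the intervals are centered on average, and the limiting method targets a conditional median of the endpoints. With no assumption on the annotator, the regression function can only be bounded (Manski & Tamer, 2002).

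We show that the instances themselves can calibrate the annotator. The structural assumption that makes this possible is already made by Cheng et al.: given the label, the interval is independent of the instance. Our contributions are as follows:

- For general annotators, we prove that the Bayes predictor is identifiable exactly when the data distribution is *complete* (Theorem 3.4). Noiseless labels are one special case. A linear program then yields a consistent method (Theorem 4.1).
- For the annotation system of Cheng et al. with unknown proposals and unknown error rates, we prove that local dependence between instance and label suffices. For an error-free annotator it is also necessary (Theorem 3.5).
- Our main result is that this system can be learned at the fully supervised rate, up to an additive term of order $1/(n\rho^2)$ (Theorem 4.3). We prove a matching lower bound (Theorem 4.4).

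## 2 Related Work

**Regression with interval targets.** Pukdee et al. (2025) extended the analysis of the limiting method to Lipschitz classes and general intervals. Their labels are deterministic, and their agnostic bound has terms that do not vanish with the sample size. Alkaee Taleghan et al. (2026) use intervals from several experts for each instance. We observe one interval per instance.

**Partial-label learning.** For finite label sets, consistency is known with noiseless labels (Liu & Dietterich, 2014) and with a specified or ignorable generation process (Feng et al., 2020; Wu et al., 2023). An unknown process can be estimated from anchor instances whose labels are certain (Yu et al., 2018). We use no anchors.

**Coarsened and mismeasured data.** Interval censoring is usually treated under *coarsening at random*, which makes the mechanism ignorable (Heitjan & Rubin, 1991; Gill et al., 1997). Our annotators need not satisfy it. The model in Section 3.2 resembles double truncation (Efron & Petrosian, 1999), except that the truncated variable is never observed. Completeness is used for identification by Hu & Schennach (2008), who need a third measurement and a known centering of the error. It is also used by d'Haultfœuille (2010), who observes some labels exactly. That paper is the closest precedent for Theorem 3.4, and our converse adapts its selection model.

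**Techniques.** Doubly truncated conditional means can determine a distribution (Ruiz & Navarro, 1996). Recovering points from pairwise directions is the subject of parallel drawing (Whiteley, 1996), and least-squares versions are used to locate cameras (Brand et al., 2004). Multiplying estimates from independent samples to remove bias is also standard (Newey & Robins, 2018). Section 4.2 builds on these three ideas.

## 3 Regression with Interval Targets

**Notations.** An instance $x\in\mathbb R^d$ and its label $y\in[0,1]$ have an unknown joint law $p$. We observe $x$ and an interval $S=[l,r]$. Predictors take values in $[0,1]$, the risk is $R(f)=\mathbb E_p(f(x)-y)^2$, and the Bayes predictor is $f^\star(x)=\mathbb E_p[y\mid x]$. Thus $R(f)-R(f^\star)=\|f-f^\star\|^2$ in the $L^2(p)$ norm. We never assume $R(f^\star)=0$. As usual, suprema are taken to be measurable and empirical minimizers to exist.

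### 3.1 Data Generation Process

An *annotator* is a conditional law $p(dS\mid y)$. Training examples are drawn independently from

$$\tilde p(dx,dS)=\int_y p(dS\mid y)\,p(dx,dy).\tag{1}$$

**Definition 3.1.** An annotator is *$K$-resolvable* if $l<y<r$ almost surely and, for every $t\in[0,1]$, there is a function $\psi_t$ with $|\psi_t|\le K$ such that

$$\psi_t(S)=t\ \text{ whenever } t\in S,\qquad \mathbb E[\psi_t(S)\mid y]=y\ \text{ for all } y.$$

It is *resolvable* if this holds for some $K$.

In words, someone who knew the annotator could turn any guess $t$ into an unbiased label, changing the guess only when the interval refutes it. Such an annotator excludes $t$ with probability at least $|t-y|/(K+1)$. The definition therefore strengthens the requirement that no wrong label always accompanies the true one. It covers a nonparametric family.

**Lemma 3.2.** *Suppose that $y\in S$ and that, given $y$, the laws of $r$ and $l$ restricted to $[0,1]$ have densities $k_+(r\mid y)$ and $k_-(l\mid y)$. If these are $L$-Lipschitz on $\{y\le r\}$ and $\{l\le y\}$ respectively, and $k_\pm(y\mid y)\ge 1/L$, then the annotator is $(1+Le^{L^2})$-resolvable.*

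The uniform annotator of Cheng et al. with maximum width $q$ is an example, with $k_+(r\mid y)=2(q-r+y)_+/q^2$.

We call $p$ *complete* if every bounded $h$ with $\mathbb E[h(y)\mid x]=0$ vanishes almost surely. This says that reweighting the labels always changes the law of the instances, the usual condition in label shift (Lipton et al., 2018). It holds when $y$ is a function of $x$. It also holds when $x$ is an injective function of $y$ plus independent Gaussian noise.

The learner does not know the functions $\psi_t$. The next lemma shows that they can be recognized from the observed data.

**Lemma 3.3.** *Let $p$ be complete and $l<y<r$ almost surely. Let $\psi_t$, $t\in\mathbb Q\cap[0,1]$, be uniformly bounded, with $\psi_t(S)=t$ almost surely on $\{l<t<r\}$. If $\mathbb E[\psi_t(S)\mid x]$ does not depend on $t$, then it equals $f^\star(x)$.*

**Theorem 3.4.**

*(i) If $p$ is complete and its annotator is resolvable, then every distribution with a resolvable annotator that generates the same $\tilde p$ has the same Bayes predictor.*

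*(ii) If $p$ is not complete, there is a distribution $p'$ with a different Bayes predictor such that $p$ and $p'$ generate the same $\tilde p$ under suitable $4$-resolvable annotators.*

### 3.2 Real-World Motivation

Cheng et al. motivate their model by a system that draws an interval uniformly from

$$\Omega=\{(l,r): -q\le l<r\le 1+q,\ r-l\le q\}$$

and records the example if an annotator confirms that $y\in S$. We take $q\in(0,1]$.

In practice the proposals may not be uniform, annotators may skip some intervals more often than others, and they make mistakes. We therefore let the proposal have an unknown density. The annotator accepts with probability $\alpha_1$ if $y\in S$ and with probability $\alpha_0<\alpha_1$ otherwise. Only accepted pairs are recorded. With $\epsilon=\alpha_0/(\alpha_1-\alpha_0)$, their law is

$$\tilde p(dx,dS)=g(S)\,dS\int_y\big(\mathbb I[y\in S]+\epsilon\big)\,p(dx,dy),\tag{2}$$

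where $g$ is proportional to the proposal density. The original model is $g=2/q^2$ and $\epsilon=0$. In general some labels are accepted more often than others, so the sample is also biased. Risk is still measured under $p$.

We call $(p,g,\epsilon)$ *$K$-regular* if $\epsilon\le K$ and both $g$ on $\Omega$ and the density of $y$ on $[0,1]$ take values in $[1/K,K]$. It is *regular* if this holds for some $K$. No smoothness is assumed.

A *window* is an open interval of length $q$. We call $p$ *locally dependent* if every $t\in(0,1)$ lies in a window $W$ such that $x$ and $y$ are dependent given $y\in W$.

**Theorem 3.5.** *Let $(p,g,\epsilon)$ be regular.*

*(i) If $p$ is locally dependent, every regular $(p',g',\epsilon')$ with the same law (2) has $p'=p$ and $\epsilon'=\epsilon$.*

*(ii) If $p$ is not locally dependent and $\epsilon=0$, some regular $(p',g',0)$ has the same law (2) and a different Bayes predictor.*

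For $q=1$, local dependence simply means that $x$ and $y$ are dependent. A single binary feature can then suffice, although such a feature is never complete for a continuous label.

## 4 The Proposed Methods

We first give a consistent method for general annotators. We then use the structure of Eq. (2) to obtain optimal rates.

### 4.1 The Agreement Method

Lemma 3.3 suggests searching for functions $\psi_t$ that agree on average given $x$. Enumerate the rationals as $t_1=0,t_2,\dots$ and the indicators of rational boxes in $\mathbb R^d$ as $w_1,w_2,\dots$. Let $m=\lceil n^{1/4}\rceil$. The points $t_1,\dots,t_m$ cut the line into left-closed pieces, and hence cut the pairs $(l,r)$ into at most $(m+1)^2$ cells. Given $n$ examples, minimize

$$\widehat\Delta(\psi)=\sum_{j\le m}\ \sum_{k\le m,\ t_k\in[0,1]}2^{-j-k}\Big|\frac1n\sum_{i=1}^n w_j(x_i)\big(\psi_{t_k}(S_i)-\psi_0(S_i)\big)\Big|$$

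over functions that are constant on cells, are bounded by $K$, and satisfy $\psi_t=t$ on $\{l<t\le r\}$. This is a linear program. Then obtain $\widehat f$ by least squares over a class $\mathcal F$ on $n$ further examples, using $\widehat\psi_0(S)$ as the label.

**Theorem 4.1.** *If $p$ is complete, the annotator is $K$-resolvable, and $\mathcal F$ has finite pseudo-dimension, then $R(\widehat f)\to\inf_{f\in\mathcal F}R(f)$ in probability.*

### 4.2 The Rate-Optimal Chord Method

We now consider Eq. (2). The method needs one score $\phi:\mathbb R^d\to[0,1]$ that carries some information about the label. It can be a raw feature, or a biased predictor trained on separate data.

**Definition 4.2.** In a $K$-regular model, $\phi$ has *strength* $\rho\in(0,1]$ if the following hold.

1. For every $t\in[0,1]$, there are a window $W\supseteq(t-1/K,t+1/K)$ and a threshold $s$ with $|\mathrm{Cov}(\phi(x),\mathbb I[y\le s]\mid y\in W)|\ge\rho$.
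2. The values of $\mathbb E[\phi(x)\mid y]$ lie in an interval of length $K\rho$.

The second condition fixes the scale of $\rho$, and it is automatic if $K\ge1/\rho$. If local dependence holds at every $t\in[0,1]$, a finite subcover and the argument in Appendix A.4 give a score satisfying the definition for some $\rho$ and $K$.

Define a plane curve and its shifted chords by

$$\gamma(t)=\mathbb E_p\big[(1,\phi(x))\,\mathbb I[y\le t]\big],\qquad v=\epsilon\gamma(1),\qquad B(l,r)=\gamma(r)-\gamma(l)+v.\tag{3}$$

By Eq. (2), the data determine the vector $g(S)B(S)$. The unknown factor $g(S)$ hides the length of $B(S)$ but not its direction. We recover the curve from these directions and then reweight the data.

Take independent samples $\mathcal D_1,\mathcal D_2,\mathcal D_3$ of size $n$. Let $N=\lfloor c_0\rho\sqrt n\rfloor$ for a small constant $c_0$. *Bin* $i$ is $[i/N,(i+1)/N)$. *Cell* $e=(i,j)$ consists of the intervals with $l$ in bin $i$ and $r$ in bin $j$. We use only cells contained in $\Omega$.

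**Step 1: fit the curve.** For $k=1,2$, compute

$$\widehat a^{\,k}_e=\frac{N^2}{n}\sum_{(x,S)\in\mathcal D_k}(1,\phi(x))\,\mathbb I[S\in e].$$

A candidate is a pair $z=(\Gamma,V)$. Here $V\in\mathbb R^2$, and $\Gamma:\mathbb R\to\mathbb R^2$ is zero on $(-\infty,0)$ and equals a constant $\Gamma_+$ on $[1,\infty)$. Write $Dz(l,r)=\Gamma(r)-\Gamma(l)+V$. Among candidates that are constant on bins and whose $\Gamma_+$ has first coordinate $1$, let $\widehat z$ minimize

$$\widehat Q(z)=N^{-2}\sum_e\det\big(Dz(e),\widehat a^{\,1}_e\big)\det\big(Dz(e),\widehat a^{\,2}_e\big).$$

Let $\widehat b_e$ be the first coordinate of $D\widehat z(e)$.

**Step 2: balance the cells.** Call $e=(i,j)$ *usable* if both bins lie in $[-q/4,1+q/4]$ and $q/3\le(j-i)/N\le3q/4$. Let $n_e$ count the examples of $\mathcal D_3$ in $e$. Call a usable cell *good* if $n_e\ge qn/(30K^2N^2)$.

For $\Phi_0(y)=1$ and $\Phi_1(y)=y$, find weights $k^a_e$ on the good cells, with the smallest maximum absolute value, such that

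$$\sum_e k^a_e=0,\qquad N^{-2}\sum_{e=(i,j):\ i<m\le j}k^a_e=\Phi_a(m/N)\quad(m=0,\dots,N).\tag{4}$$

**Step 3: train.** Let $\widehat f\in\mathcal F$ minimize

$$\widehat R(f)=N^{-2}\sum_{e\text{ good}}\frac{\widehat b_e}{n_e}\sum_{(x,S)\in\mathcal D_3,\ S\in e}\big(k^0_ef(x)^2-2k^1_ef(x)\big).$$

Step 1 solves a linear system and Step 2 solves two linear programs. Neither depends on $\mathcal F$. If $N=0$ or a step has no solution, output any member of $\mathcal F$.

**Consistency analysis.** Let $\mathfrak R_n(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}|n^{-1}\sum_i\sigma_if(x_i)|$ be the Rademacher complexity on the recorded instances.

**Theorem 4.3.** *For every $q$, $K$ and $\delta\in(0,1)$ there are constants $c_0,C>0$ with the following property. In every $K$-regular model in which $\phi$ has strength $\rho$, each bound below holds with probability at least $1-\delta$.*

*(i) For every finite class $\mathcal F$,*

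$$\|\widehat f-f^\star\|^2\le2\min_{f\in\mathcal F}\|f-f^\star\|^2+C\,\frac{\log|\mathcal F|}{n}+\frac{C}{n\rho^2}.$$

*(ii) For every class $\mathcal F$,*

$$R(\widehat f)-\inf_{f\in\mathcal F}R(f)\le C\,\mathfrak R_n(\mathcal F)+\frac{C}{\rho\sqrt n}.$$

Without their last terms, these are the standard bounds for exact labels. For example, if $f^\star$ is $s$-Hölder on $[0,1]^d$, applying (i) to a uniform net gives

$$\|\widehat f-f^\star\|^2=O\big(n^{-2s/(2s+d)}+1/(n\rho^2)\big).$$

The first term is the supervised minimax rate (Stone, 1982). Thus an arbitrary rough function $g$ of two variables and an unknown error rate together cost only a parametric term. That term cannot be improved.

**Theorem 4.4.** *Let $K\ge72/q^2$, $0<\rho\le q/144$ and $n\ge1$. There are two $K$-regular models with $\epsilon=0$ and a common score of strength $\rho$ such that the following holds. Every estimator based on $n$ examples satisfies, in one of the two models and with probability at least $1/4$,*

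$$\|\widehat f-f^\star\|^2\ge c\min\{1,\ q^2/(n\rho^2)\},$$

*where $c>0$ is an absolute constant.*

**Further discussion.** The method uses $q$, $K$ and $\rho$ as inputs. The constants in Theorem 4.3 come from a compactness argument and are not explicit. We claim no rate for the agreement method.

## 5 Conclusion

We studied RIT with noisy labels and an unknown annotator. For resolvable annotators, completeness characterizes when the Bayes predictor can be learned. For random proposals checked by a fallible annotator, local dependence is enough, and the optimal additional squared error is of order $1/(n\rho^2)$. Rates for general resolvable annotators and an empirical evaluation remain for future work.

## A Proofs about the Problem Setting

### A.1 Proof of Lemma 3.2

Fix $t$ and consider the Volterra equation

$$u_+(y)\,k_+(y\mid y)-\int_y^t u_+(r)\,\partial_yk_+(r\mid y)\,dr=1,\qquad 0\le y\le t.$$

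Its Neumann series converges to a solution with $|u_+|\le Le^{L^2}$. Integrating the equation over $[y,t]$ and applying Fubini's theorem gives

$$\int_y^tu_+(r)k_+(r\mid y)\,dr=t-y.$$

Hence $\mathbb E[u_+(r)\mathbb I[r<t]\mid y]=(t-y)_+$. Symmetrically, there is $u_-$ with the same bound and $\mathbb E[u_-(l)\mathbb I[l>t]\mid y]=(y-t)_+$. Take

$$\psi_t(S)=t-u_+(r)\mathbb I[r<t]+u_-(l)\mathbb I[l>t].$$

The existence of the densities also gives $l<y<r$ almost surely. ∎

### A.2 Proof of Lemma 3.3

Let $\mu_t(y)=\mathbb E[\psi_t(S)\mid y]$. By Eq. (1), $\mathbb E[\mu_t(y)\mid x]=\mathbb E[\psi_t(S)\mid x]$. Completeness gives $\mu_t(y)=\mu_0(y)$ for almost every $y$, simultaneously for all rational $t$.

Let $K$ bound the functions $|\psi_t|$. For almost every $y$ and all rational $t\in[0,1]$,

$$|\mu_0(y)-t|=|\mu_t(y)-t|\le(K+1)\Pr[t\notin(l,r)\mid y].$$

Since $l<y<r$, the right side tends to $0$ as $t\to y$. So $\mu_0(y)=y$, and conditioning on $x$ proves the lemma. ∎

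### A.3 Proof of Theorem 3.4

(i) Let $\psi'_t$ be the functions of Definition 3.1 for the alternative annotator. Under the common law $\tilde p$, $\mathbb E[\psi'_t(S)\mid x]$ is the alternative Bayes predictor for every $t$. Lemma 3.3, applied to the original model, shows that it equals $f^\star$.

(ii) Let $\mathcal N\ne\{0\}$ be the space of bounded $h$ with $\mathbb E[h(y)\mid x]=0$. Suppose $\mathcal N$ were closed under multiplication by $y$. Then each $h\in\mathcal N$ would be orthogonal to all polynomials, and so would vanish. Hence there is $h\in\mathcal N$ with $|h|\le1/2$ and $\mathbb E[yh(y)\mid x]\ne0$. The law $p'=(1+h)p$ has the same $x$-marginal as $p$ and a different Bayes predictor.

For $\pi:[0,1]\to[1/3,1]$, define an annotator as follows. With probability $\pi(y)$ it returns $[y-U,y+U]$, where $U$ is uniform on $(0,1)$. Otherwise it returns $[-2,3]$. It excludes $t\in[0,1]$ with probability $\pi(y)|y-t|$. Writing $c$ for the midpoint of $S$, the functions

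$$\psi_t(S)=t+\mathbb I[t\notin S]\,\mathrm{sign}(c-t)/\pi(c)$$

show that it is $4$-resolvable.

Use $\pi=1/2$ for $p$ and $\pi'=1/(2+2h)$ for $p'$. Since $\pi p=\pi'p'$, the observed laws agree on intervals other than $[-2,3]$. Since the $x$-marginals agree, the laws also agree on $[-2,3]$. ∎

### A.4 Proof of Theorem 3.5

We first prove a rigidity lemma.

**Lemma A.1.** *Let $\gamma:[0,1]\to\mathbb R^2$ be Lipschitz and injective. Suppose that $(0,1)$ is covered by windows on each of which $\gamma$ is not contained in a line. Let $v,V\in\mathbb R^2$, let $\Gamma:[0,1]\to\mathbb R^2$ be continuous, and suppose that*

$$\det\big(\Gamma(r)-\Gamma(l)+V,\ \gamma(r)-\gamma(l)+v\big)=0\tag{5}$$

*whenever $0\le l<r\le1$ and $r-l<q$. Then there is $s\in\mathbb R$ such that $V=sv$ and $\Gamma-s\gamma$ is constant.*

*Proof.* Suppose first that $v=0$. Divide Eq. (5) by $r-l$ and let $r\downarrow l$. This gives $\det(V,\dot\gamma(l))=0$ almost everywhere, so $\det(V,\gamma)$ is constant. As $\gamma$ is not contained in a line, $V=0$.

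Within a window, each chord of $\Gamma$ is now a multiple of the corresponding chord of $\gamma$. For three points whose images under $\gamma$ are not collinear, the three multipliers coincide by linear independence. Fix such a triple, with multiplier $s$. Every other point of the window forms a non-collinear triple with two of these points. Hence $\Gamma-s\gamma$ is constant on the window. Overlapping windows have the same $s$ because $\gamma$ is injective. Connectedness finishes this case.

Now suppose that $v\ne0$. Letting $r\downarrow l$ in Eq. (5) gives $V=sv$ for some $s$. Subtracting $s(\gamma,v)$ from $(\Gamma,V)$ preserves Eq. (5), so assume $V=0$. Then

$$\det(\Gamma(r)-\Gamma(l),v)=-\det(\Gamma(r)-\Gamma(l),\gamma(r)-\gamma(l))=o(r-l)$$

uniformly. So $\det(\Gamma,v)$ is constant, and $\Gamma(t)=\Gamma(0)+u(t)v$ for a scalar function $u$.

With $a=\det(v,\gamma)$, Eq. (5) becomes $(u(r)-u(l))(a(r)-a(l))=0$. Each covering window contains two points with different values of $a$, and $u$ agrees at these two points. Every other point of the window differs in $a$ from at least one of them. So $u$ is constant on each window, and hence on $[0,1]$. ∎

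**Part (i).** Cover $(0,1)$ by countably many windows in which $x$ and $y$ are dependent. For each window, the bounded functions $\phi$ for which $\mathbb E[\phi(x)\mid y]$ is constant on it form a proper closed subspace. By Baire's theorem some $\phi$ avoids all these subspaces, and we rescale it into $[0,1]$. Its curve $\gamma$ in Eq. (3) satisfies the assumptions of Lemma A.1.

Define $\gamma',v',B'$ from the alternative model and the same $\phi$. Equality of the observed laws gives $gB=g'B'$ almost everywhere. So $\det(B',B)=0$ on $\Omega$ by continuity. Lemma A.1 and $\gamma'(0)=\gamma(0)=0$ give $\gamma'=s\gamma$ and $v'=sv$. Comparing first coordinates at $t=1$ gives $s=1$. Hence $\epsilon'=\epsilon$, and $g'=g$ for almost every $S\in\Omega$ contained in $[0,1]$.

For each Borel set $A$, Eq. (2) now gives

$$p'(A\times S)+\epsilon\,p'(A\times[0,1])=p(A\times S)+\epsilon\,p(A\times[0,1]).$$

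By continuity this holds for all $S\subseteq[0,1]$ of length less than $q$. Shrinking $S$ to a point shows that the second terms agree. So the first terms agree, and $p'=p$.

**Part (ii).** There is $t\in(0,1)$ such that $x$ and $y$ are independent in every window containing $t$. These windows overlap, so $p(dx\mid y)$ equals one law $\pi$ for almost every $y\in(t-q,t+q)\cap[0,1]$.

Let $p'\propto(1+\mathbb I[y>t])\,p$. Almost every $S\in\Omega$ lies on one side of $t$ or inside $(t-q,t+q)$. In both cases $p'(dx\times S)=s(S)\,p(dx\times S)$ for some $s(S)\in[1/2,2]$. Thus $(p',g/s,0)$ is regular and has the same observed law. Its Bayes predictor exceeds $f^\star$ by

$$\frac{\mathrm{Cov}(y,\mathbb I[y>t]\mid x)}{1+\Pr[y>t\mid x]}.$$

This is positive whenever $0<\Pr[y>t\mid x]<1$. That condition holds for $\pi$-almost every $x$, and hence on a set of positive $p$-probability. ∎

## B Proof of Theorem 4.1

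Let $\Delta_m$ be $\widehat\Delta$ with expectations in place of sample means. Summing standard deviations over the cells and using the Cauchy–Schwarz inequality,

$$\mathbb E\sup_\psi|\widehat\Delta(\psi)-\Delta_m(\psi)|\le2K(m+1)/\sqrt n\to0.$$

The cellwise conditional means of the true functions $\psi_t$ are feasible, where we assign the value $t$ on null cells. They converge to $\psi_t$ in $L^1$ by martingale convergence. Their objective $\Delta_m$ therefore tends to $0$. It follows that $\Delta_m(\widehat\psi)\to0$ in probability.

Now take any deterministic feasible sequence $\psi^{(m)}$ with $\Delta_m(\psi^{(m)})\to0$. Every subsequence has a further subsequence along which $\psi^{(m)}_t$ converges weakly in $L^2(\tilde p)$ for each rational $t\in[0,1]$. The limits $\psi_t$ are functions of $S$, are bounded by $K$, and equal $t$ on $\{l<t\le r\}$. They satisfy $\mathbb E[w_j(x)(\psi_t-\psi_0)]=0$ for all $j$, so $\mathbb E[\psi_t-\psi_0\mid x]=0$. Lemma 3.3 gives $\mathbb E[\psi_0\mid x]=f^\star$.

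Consequently $\mathbb E[f(x)(\psi_0^{(m)}(S)-y)]\to0$ for every bounded $f$. The convergence is uniform over $\mathcal F$, because a bounded class of finite pseudo-dimension is totally bounded in $L^1$. Passing to almost surely convergent subsequences gives the same statement for $\widehat\psi_0$, in probability.

Finally, conditionally on the first sample,

$$\mathbb E(f(x)-\widehat\psi_0(S))^2=R(f)-2\,\mathbb E[f(x)(\widehat\psi_0(S)-y)]+\text{a term independent of } f.$$

The empirical version of the left side on the second sample converges uniformly over $\mathcal F$, at a rate depending only on $K$ and the pseudo-dimension. The theorem follows. ∎

## C Proof of Theorem 4.3

In C.1–C.3, constants and $O(\cdot)$ terms depend only on $q$ and $K$. We then choose $c_0\le1$ small depending also on $\delta$. We may assume that $N$ exceeds any fixed constant. Otherwise $n\rho^2$ is bounded and both claims are trivial for large $C$.

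Choose $c\in[0,1]$ with $|\mathbb E[\phi(x)\mid y]-c|\le K\rho$. Apply the map $(u_1,u_2)\mapsto(u_1,(u_2-cu_1)/\rho)$ to all vectors in Eq. (3) and Step 1. This multiplies $\widehat Q$ by $\rho^{-2}$ and leaves $\widehat b$ unchanged. We work in these coordinates. The curve $\gamma$ is then $C$-Lipschitz, and each example contributes a vector of norm at most $\sqrt2/\rho$.

### C.1 Stability of the curve

Let $\mathbb H$ be the Hilbert space of candidates, with norm

$$\|z\|^2=\int_0^1|\Gamma|^2+|\Gamma_+|^2+|V|^2.$$

Let $\mathbb H^0$ be the hyperplane on which $\Gamma_+$ has first coordinate $0$. Put $z^\star=(\gamma,v)$ and $Q(z)=\int_\Omega\det(Dz,B)^2$.

**Lemma C.1.** *There is $\lambda_0=\lambda_0(q,K)>0$ such that $Q(z)\ge\lambda_0\|z\|^2$ on $\mathbb H^0$.*

*Proof.* For a window $W=(a,b)$ and $s\in W$, the first condition of Definition 4.2 reads

$$|\det(\gamma(s)-\gamma(a),\gamma(b)-\gamma(a))|\ge(\gamma_1(b)-\gamma_1(a))^2.\tag{6}$$

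So $\gamma$ is not contained in a line on $W$.

Write $B_{s,t}=B(\min(s,t),\max(s,t))$. For each $t\in[0,1]$, the vectors $B_{s,t}$ with $s\in[0,1]$ and $|s-t|<q$ span $\mathbb R^2$. Indeed, suppose they lay in a line through the origin. That line would contain their limit $v$ as $s\to t$, and hence every $\gamma(s)-\gamma(t)$. This contradicts Eq. (6).

Let $B^\perp$ denote rotation of $B$ by a right angle. It follows that

$$M(t)=\int_{t-q}^{t+q}B^\perp_{s,t}(B^\perp_{s,t})^\top ds$$

is continuous and positive definite on $[0,1]$. Expanding the square gives

$$Q(z)=\int_0^1\Gamma(t)^\top M(t)\Gamma(t)\,dt+\langle z,\mathcal Kz\rangle.\tag{7}$$

Here $\mathcal K$ is an integral operator with bounded kernel plus an operator of finite rank, so it is compact.

Suppose $Q(z)=0$. Multiply the identity $\langle Dz,B^\perp\rangle=0$ by $B^\perp$ and integrate over one endpoint. For almost every $t\in[0,1]$, this gives

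$$M(t)\Gamma(t)=\int_{t-q}^{t+q}B^\perp_{s,t}(B^\perp_{s,t})^\top\big(\Gamma(s)+\mathrm{sign}(s-t)V\big)\,ds.$$

So $\Gamma$ has a continuous version on $[0,1]$, and Lemma A.1 applies. After subtracting a multiple of $z^\star$, we have $V=0$ and $\Gamma$ equal to a constant $\Gamma_0$ on $(0,1)$.

Intervals with $l<0<r$ give $\det(\Gamma_0,B(0,r))=0$ for $0<r<q$. The spanning property at $t=0$ gives $\Gamma_0=0$. Intervals with $l<1<r$ give $\Gamma_+=0$ in the same way. Thus $Q$ vanishes only on multiples of $z^\star$, and $z^\star\notin\mathbb H^0$.

Suppose next that unit vectors $z_k\in\mathbb H^0$ satisfy $Q(z_k)\to0$. Every weak limit point has $Q=0$ by convexity, so $z_k$ tends weakly to $0$. The finite-dimensional components of $z_k$ and the compact term in Eq. (7) then tend to $0$. Hence $\int\Gamma_k^\top M\Gamma_k\to0$, which contradicts $\|z_k\|=1$. So the infimum of $Q$ on the unit sphere of $\mathbb H^0$ is positive.

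It remains to make this bound uniform. The argument applies to every pair $(\gamma,\epsilon)$ such that:

- $\gamma(0)=0$ and $0\le\epsilon\le K$;
- $1/K\le\dot\gamma_1\le K$ and $|\dot\gamma_2|\le K^2$ on $[0,1]$;
- for every $t\in[0,1]$, Eq. (6) holds for some window containing $(t-1/K,t+1/K)$ and some $s$ in that window.

These conditions are closed under uniform limits, so the set of such pairs is compact by the Arzelà–Ascoli theorem. Replacing $B$ by $B'$ changes $Q(z)$ by at most $C\|B-B'\|_\infty\|z\|^2$. The infimum is therefore continuous on this compact set and has a positive minimum. ∎

### C.2 Error of Step 1

Let $\mathbb H_N$ be the subspace of candidates that are constant on bins, and let $\mathbb H_N^0=\mathbb H_N\cap\mathbb H^0$. Let $z_N\in\mathbb H_N$ have $V=v$ and $\Gamma=\gamma(i/N)$ on bin $i$. Then $Dz_N(e)=B(i/N,j/N)$ for $e=(i,j)$. Call its first coordinate $b_e$.

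The next lemma shows that fixed averages of $\widehat b_e-b_e$ have size $1/N$, although we control the fitted curve only to accuracy $N^{-1/2}$.

**Lemma C.2.** *There is an event $\mathcal G_1$, determined by $\mathcal D_1$ and $\mathcal D_2$, with $\Pr[\mathcal G_1]\ge1-Cc_0^2$, on which $\max_e|\widehat b_e|\le C$. Moreover, for all deterministic weights with $|u_e|\le1$,*

$$\mathbb E\Big[\mathbb I[\mathcal G_1]\Big(N^{-2}\sum_eu_e(\widehat b_e-b_e)\Big)^2\Big]\le C/N^2.$$

*Proof.* Let $a_e=\mathbb E\widehat a^{\,k}_e=N^2\int_egB$, and let $g_e\in[1/K,K]$ be the mean of $g$ on $e$. Then $a_e=g_eB(l,r)+O(1/N)$ for every $(l,r)\in e$. By independence of the two samples,

$$\bar Q(z):=\mathbb E\widehat Q(z)=N^{-2}\sum_e\det(Dz(e),a_e)^2.$$

The part of $\Omega$ not covered by cells has area $O(1/N)$, and its sections through points of $[0,1]$ have length $O(1/N)$. Hence $\bar Q(z)\ge Q(z)/(2K^2)-C\|z\|^2/N$. By Lemma C.1, $\bar Q(z)\ge\lambda\|z\|^2$ on $\mathbb H_N^0$, for a constant $\lambda>0$ and all large $N$.

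Use the same letters for the associated symmetric bilinear forms. Since $\det(Dz_N(e),a_e)=O(1/N)$,

$$|\bar Q(w,z_N)|\le C\|w\|/N.\tag{8}$$

Put $\xi^k_e=\widehat a^{\,k}_e-a_e$. Each cell has probability at most $C/N^2$, and each example lies in at most one cell. So for deterministic vectors $w_e$,

$$\mathbb E\Big(\sum_e\langle w_e,\xi^k_e\rangle\Big)^2\le\frac{CN^2}{n\rho^2}\sum_e|w_e|^2\le Cc_0^2\sum_e|w_e|^2.$$

The form $\mathcal E=\widehat Q-\bar Q$ consists of terms linear in one $\xi^k$ and terms bilinear in $(\xi^1,\xi^2)$. Apply the last bound directly to the linear terms. For the bilinear terms, apply it conditionally on $\xi^2$ and use $\mathbb E|\xi^2_e|^2\le C$. This gives

$$\mathbb E\,\mathcal E(w,z)^2\le Cc_0^2N^{-4}\sum_e|Dw(e)|^2|Dz(e)|^2.$$

We have $N^{-2}\sum_e|Dw(e)|^2\le C\|w\|^2$ and $|Dz_N(e)|\le C$. The coordinate orthonormal basis $(w_k)$ of $\mathbb H_N$ has $2N+4$ elements and satisfies $\sum_k|Dw_k(e)|^2\le CN$. Taking $z=z_N$, then summing over the basis once, and then twice, yields

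$$\mathbb E\,\mathcal E(w,z_N)^2\le\frac{Cc_0^2\|w\|^2}{N^2},\qquad\mathbb E\|\mathcal E(w,\cdot)\|^2\le\frac{Cc_0^2\|w\|^2}{N},\qquad\mathbb E\|\mathcal E\|_{\rm op}^2\le Cc_0^2.\tag{9}$$

Let $\mathcal G_1$ be the event that $\|\mathcal E\|_{\rm op}\le\lambda/2$ and $\|\mathcal E(z_N,\cdot)\|\le N^{-1/2}$. Markov's inequality gives the stated probability. On $\mathcal G_1$, the minimizer is unique and has the form $\widehat z=z_N+h$ with $h\in\mathbb H_N^0$. It satisfies

$$\widehat Q(w,z_N+h)=0\qquad\text{for all }w\in\mathbb H_N^0.\tag{10}$$

Taking $w=h$ and using Eq. (8) gives $\|h\|\le CN^{-1/2}$. Since $|Dh(e)|\le C\sqrt N\|h\|$, the numbers $\widehat b_e$ are bounded.

The functional $h\mapsto N^{-2}\sum_eu_e(Dh(e))_1$ has norm at most $C$. So it equals $\bar Q(w,h)$ on $\mathbb H_N^0$, for a deterministic $w\in\mathbb H_N^0$ with $\|w\|\le C$. By Eq. (10),

$$\bar Q(w,h)=-\bar Q(w,z_N)-\mathcal E(w,z_N)-\mathcal E(w,h).$$

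On $\mathcal G_1$, the last term has absolute value at most $CN^{-1/2}\|\mathcal E(w,\cdot)\|$. By Eqs. (8) and (9), each of the three terms has second moment at most $C/N^2$ on this event. ∎

### C.3 Weights of Step 2

**Lemma C.3.** *If $c_0$ is small enough, there is an event $\mathcal G_2$, determined by the counts $n_e$, with $\Pr[\mathcal G_2]\ge1-e^{-N}$, on which Eq. (4) has solutions with $|k^a_e|\le C$.*

*Proof.* Let $\mathcal V$ be the set of bins contained in $[-q/4,1+q/4]$. For $F:\mathcal V\to\mathbb R$ and $\tau\in\mathbb R$, put

$$[F,\tau]=\min_{c}N^{-1}\sum_{i\in\mathcal V}|F_i-c|+|\tau|.$$

We claim that

$$[F,\tau]\le C_1N^{-2}\sum_{(i,j)\text{ usable}}|F_j-F_i+\tau|.\tag{11}$$

Let $T_i$ be the sum of the terms $|F_j-F_i+\tau|$ over usable cells having bin $i$ as either endpoint. The range $[-q/4,1+q/4]$ has length at least $3q/2$. So any bins $i,i'$ with $|i-i'|\le qN/10$ form usable cells with at least $qN/4$ common bins lying on the same side of both. Subtracting the two expressions for a common bin cancels $\tau$. Averaging over the common bins gives

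$$|F_i-F_{i'}|\le4(T_i+T_{i'})/(qN).$$

Split $\mathcal V$ into consecutive blocks of between $qN/50$ and $qN/20$ bins. Average this inequality within each block and between adjacent blocks, and chain the $O(1/q)$ block means. This bounds the first term of $[F,\tau]$. Averaging $|\tau|\le|F_j-F_i+\tau|+|F_j-c|+|F_i-c|$ over usable cells bounds the second. This proves Eq. (11).

For large $N$, an interval in a usable cell overlaps $[0,1]$ in length at least $q/15$. Such a cell therefore has probability at least $c_1/N^2$, where $c_1=q/(15K^2)$. Let $\kappa=1/(4C_1)$, and call a usable cell *bad* if it is not good.

If $\lceil\kappa N\rceil$ specified cells are all bad, their total count is below half its mean. By the Chernoff bound this has probability at most $\exp(-\kappa c_1N/(8c_0^2))$. There are at most $2N\cdot2^{2N}$ ways to choose a bin and a set of usable cells incident to it. For small $c_0$, it follows that with probability at least $1-e^{-N}$ every bin is incident to at most $\kappa N$ bad cells. Call this event $\mathcal G_2$.

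On $\mathcal G_2$, the bad cells contribute at most $2\kappa[F,\tau]$ to $N^{-2}\sum|F_j-F_i+\tau|$. So Eq. (11) holds for the good cells alone, with constant $2C_1$.

Extend $\Phi_a$ to a $C$-Lipschitz function that vanishes outside $[-q/8,1+q/8]$. Put $d_i=\Phi_a((i+1)/N)-\Phi_a(i/N)$. Then $|d_i|\le C/N$ and $\sum_{i\in\mathcal V}d_i=0$, so

$$\Big|\sum_id_iF_i\Big|\le CN^{-2}\sum_{(i,j)\text{ good}}|F_j-F_i+\tau|.$$

By the Hahn–Banach theorem, there are weights $|k_e|\le C$ on the good cells such that

$$N^{-2}\sum_{e=(i,j)}k_e(F_j-F_i+\tau)=-\sum_id_iF_i\qquad\text{for all }F,\tau.$$

Taking $F=0$ and $\tau=1$ gives the first part of Eq. (4). Taking $F_i=\mathbb I[i\ge m]$ and $\tau=0$ gives the second. ∎

### C.4 The risk bounds

From now on, constants may also depend on $\delta$. Given $S\in e$, the pair $(x,y)$ has law $\Lambda_e(y)\,p(dx,dy)$, where

$$\Lambda_e(y)=\frac{\int_eg(S)(\mathbb I[y\in S]+\epsilon)\,dS}{\int_eg(S)B_1(S)\,dS}.$$

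On usable cells $B_1\ge q/(15K)$, so $\Lambda_e\le C$.

Let $y$ lie in bin $m$. If $e=(i,j)$ is usable and $m\notin\{i,j\}$, then

$$b_e\Lambda_e(y)=\mathbb I[i<m\le j]+\epsilon+O(1/N).$$

Only $O(N)$ usable cells have $m\in\{i,j\}$. On $\mathcal G_2$, Eq. (4) therefore gives $N^{-2}\sum_ek^a_eb_e\Lambda_e(y)=\Phi_a(y)+O(1/N)$. The constraint $\sum_ek_e^a=0$ is what removes the unknown $\epsilon$.

Define the remaining bias

$$\beta_a(y)=N^{-2}\sum_ek^a_e\,\widehat b_e\,\Lambda_e(y)-\Phi_a(y).$$

The weights $k^a$ are independent of $\widehat b$. So Lemma C.2 applies conditionally on them, and gives $\mathbb E[\mathbb I[\mathcal G_1\cap\mathcal G_2]\beta_a(y)^2]\le C/N^2$ for each fixed $y$. Integrate over $y$ and apply Markov's inequality. With probability at least $1-\delta/2$, the events $\mathcal G_1$ and $\mathcal G_2$ hold and

$$\|\beta_0\|+\|\beta_1\|\le C/N\le C/(\rho\sqrt n).\tag{12}$$

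Condition on such an outcome of $\mathcal D_1$, $\mathcal D_2$ and the cell memberships in $\mathcal D_3$. The instances in good cells are then independent, and each has a law bounded by $C\,p(dx)$. Their coefficients $\widehat b_ek^a_e/(N^2n_e)$ have absolute value at most $C/n$. Moreover,

$$\mathbb E\widehat R(f)=\mathbb E_p\big[(1+\beta_0(y))f(x)^2-2(y+\beta_1(y))f(x)\big].\tag{13}$$

**Part (i).** Put $Z_f=\widehat R(f)-\widehat R(f^\star)$ and $r_f=\|f-f^\star\|$. By Eqs. (12) and (13) and the Cauchy–Schwarz inequality, $|\mathbb EZ_f-r_f^2|\le Cr_f/N$.

The variable $Z_f$ is a sum of independent terms bounded by $C/n$, with total variance at most $Cr_f^2/n$. Let $L=\log(4|\mathcal F|/\delta)$. By Bernstein's inequality and a union bound, with conditional probability at least $1-\delta/2$, every $f\in\mathcal F$ satisfies

$$|Z_f-r_f^2|\le Cr_f\Big(\frac1N+\sqrt{\frac Ln}\Big)+\frac{CL}n\le\frac{r_f^2}3+C\Big(\frac1{N^2}+\frac Ln\Big).$$

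Since $\widehat f$ minimizes $Z_f$, we obtain $r_{\widehat f}^2\le2\min_fr_f^2+C(N^{-2}+L/n)$. This proves (i).

**Part (ii).** By Eqs. (12) and (13), $|\mathbb E\widehat R(f)-R(f)+\mathbb E_py^2|\le C/N$ for every $f$. Each summand of $\widehat R(f)$ is a $(C/n)$-Lipschitz function of $f(x)$ that vanishes at $0$.

Conditional symmetrization and contraction therefore bound the conditional mean of $\sup_f|\widehat R(f)-\mathbb E\widehat R(f)|$ by $C$ times the conditional Rademacher complexity. The latter has expectation $\mathfrak R_n(\mathcal F)$. By Markov's inequality, outside a further event of probability $\delta/2$, the supremum is at most $C\,\mathfrak R_n(\mathcal F)$. This proves (ii). ∎

## D Proof of Theorem 4.4

Let $x\in\{0,1\}$, $\phi(x)=x$ and $\eta=72\rho/q\le1/2$. In both models,

$$\Pr[x=1\mid y]=\tfrac12+\eta\big(y-\tfrac12\big).$$

For $\theta\in[0,1/2]$, let the label have density $1+\theta(2y-1)$ and law $P_\theta$. Set

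$$g_\theta(S)=\frac2{q^2}\,\frac{P_0(S)}{P_\theta(S)},$$

with $0/0=1$. The model is $K$-regular, and the law of the recorded interval does not depend on $\theta$.

We check the strength of $\phi$. The window centered at $t\in[0,1]$ meets $[0,1]$ in an interval $J$ of length at least $q/2$. The conditional density on $J$ is at least one third of the uniform density. Hence

$$\int_J|\mathrm{Cov}(y,\mathbb I[y\le s]\mid y\in J)|\,ds=\mathrm{Var}(y\mid y\in J)\ge|J|^2/36.$$

So some $s$ gives $|\mathrm{Cov}(\phi(x),\mathbb I[y\le s]\mid y\in J)|\ge\eta q/72=\rho$. Also $\eta\le K\rho$. Thus $\phi$ has strength $\rho$.

For any event $A$ of positive probability determined by $(x,y)$,

$$\mathbb E_\theta[y\mid A]-\mathbb E_0[y\mid A]=\frac{2\theta\,\mathrm{Var}_0(y\mid A)}{\mathbb E_0[1+\theta(2y-1)\mid A]}.$$

For $A=\{y\in S\}$, this is at most $\theta/3$. So the values of $\Pr[x=1\mid S]$ in models $0$ and $\theta$ differ by at most $\eta\theta/3$, and both lie in $[1/4,3/4]$. The Kullback–Leibler divergence between the laws of the two samples is therefore at most $n\eta^2\theta^2$.

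For $A=\{x=0\}$, the variance is at least $1/24$ and the denominator is at most $3/2$. So the two Bayes predictors differ by at least $\theta/18$ at $x=0$. This point has probability at least $1/4$ in both models.

Take $\theta=\min\{1/2,\,1/(\eta\sqrt{2n})\}$. By Pinsker's inequality, the total variation distance between the laws of the samples is at most $1/2$. Hence, in one of the two models, $|\widehat f(0)-f^\star(0)|\ge\theta/36$ with probability at least $1/4$. On that event $\|\widehat f-f^\star\|^2\ge\theta^2/72^2$, which proves the theorem. ∎
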